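# Expressive Completeness of Finite Unification Sets for Computably Rewritable Single-Head Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set of tuple-generating dependencies (TGDs) is a finite unification set (FUS) if every conjunctive query can be rewritten into a union of conjunctive queries that is correct on all databases. We characterize the ontologies that such sets define, over disjoint finite data and query schemas and with auxiliary symbols allowed. An ontology is defined by a FUS if and only if it is defined by a possibly infinite set of single-head TGDs, over a possibly infinite schema, whose rewritings are computable. No restriction is placed on the shape of queries or models, but the restriction on heads cannot be dropped. We also give a necessary model-theoretic condition for FUS-definability, namely effective positive quantifier elimination in a vocabulary of unary functions and colours. Under an additional locality assumption, this condition is sufficient.

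## 1 Introduction

Query rewriting is one of the principal methods for Ontology-based Conjunctive Query Answering (OCQA). Given an ontology $\Sigma$ and a query $q$, one computes a query $q'$ such that $D\cup\Sigma\models q$ exactly when $D\models q'$, and leaves the evaluation of $q'$ to a database system. For existential rules, backward chaining produces such a rewriting for every query precisely when $\Sigma$ is a finite unification set (FUS) [Baget *et al.*, 2011; König *et al.*, 2015]. These are also the sets with the bounded derivation depth property [Calì *et al.*, 2012; Gottlob *et al.*, 2014].

What can be expressed in this way? For other large classes of rules, the answer is known. TGDs capture the recursively enumerable queries closed under homomorphisms [Rudolph and Thomazo, 2015], and chase-terminating TGDs capture the decidable ones [Bourgaux *et al.*, 2021]. Zhang *et al.* [2016] showed that every OCQA ontology is defined by an infinite set of disjunctive embedded dependencies, and by a finite set when it is recursively enumerable. They asked for a corresponding language for first-order rewritable OCQA. They also asked whether the characterization of rewritability by bounded derivation depth extends to arbitrary OCQA ontologies.

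The usual proof of such a result simulates a Turing machine with auxiliary relations, and this destroys rewritability. A FUS must rewrite queries that mention the auxiliary relations. Its rewritings must also be correct on databases that contain arbitrary, possibly corrupted, fragments of computations. The obstacle is real: by a theorem of Larroque *et al.* [2025], some ontologies with trivial rewritings are defined by no FUS.

In this paper, we show that the size of rule heads is the only obstacle. Our contributions are as follows. Firstly, we observe that infinite rewritable theories with unrestricted heads define all rewritable ontologies (Section 3). Secondly, we prove that every theory with single-atom heads and computable rewritings, however many rules and symbols it has, can be replaced by a FUS (Sections 4 and 5). This characterizes FUS-definability exactly. Thirdly, we relate FUS-definability to a property of universal models, which says that queries can be rewritten for anonymous individuals as well as for constants (Section 4). This property is necessary, and a local version of it is sufficient. We do not show that either version is an exact characterization.

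## 2 Preliminaries

**Instances and queries.** A *schema* is a finite or computably listed set of relation symbols. An *instance* is a set of facts, and a *database* is a finite instance. We write $adom(I)$ for the set of terms in $I$. A *conjunctive query* (CQ) $q(\vec x)$ is constant-free, and each of its free variables occurs in an atom. Substituting constants for $\vec x$ gives a *boolean CQ* (BCQ). A *UCQ* is a finite, possibly empty, disjunction of CQs that may equate free variables.

**Rules and the chase.** A *TGD* is a constant-free sentence $\phi(\vec x,\vec y)\to\exists\vec z.\psi(\vec x,\vec z)$. Its *body* $\phi$ and *head* $\psi$ are conjunctions of atoms, and the body may be empty. The TGD is *single-head* if $\psi$ is one atom. Over a finite schema, we let a variable of $\vec x$ be missing from the body, in which case it ranges over the active domain. This abbreviates finitely many ordinary TGDs.

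A *trigger* is a rule with an assignment to its universal variables. Its *premises* are the instantiated body atoms. Applying it *creates* a fresh *null* for each existential variable and adds its *conclusions*. The *chase* of $I$ applies each available trigger exactly once. Unless stated otherwise it is breadth-first, and the *depth* of a trigger, fact or term is the round in which it appears. The *source* of a fact outside $I$ is the first trigger that concludes it. The terms of $I$ are called *constants*. The chase satisfies exactly the entailed BCQs.

**Rewritings.** Let $\Gamma$ be a possibly infinite set of TGDs. A *rewriting* of a CQ $q(\vec x)$ is a UCQ $q'(\vec x)$ such that $I\cup\Gamma\models q(\vec a)$ iff $I\models q'(\vec a)$, for all databases $I$ over the *whole* schema of $\Gamma$. The equivalence then holds for infinite $I$ too. We call $\Gamma$ *rewritable* if every CQ over its schema has a rewriting, and *computably rewritable* if an algorithm finds one. A *FUS* is a finite rewritable set. Every FUS is computably rewritable [König *et al.*, 2015]. Allowing first-order rewritings gives the same rewritable sets [Rossman, 2008].

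**Lemma 1.** *$\Gamma$ is rewritable iff each CQ $q$ has a bound $m$ and a finite set of symbols with the following property: whenever $I\cup\Gamma\models q(\vec a)$, some set of at most $m$ facts of $I$ over these symbols already entails $q(\vec a)$.*

*Proof.* A rewriting supplies the bound and the symbols. Conversely, up to isomorphism there are finitely many such sets, and their disjunction is a rewriting. □

In particular, a finite set is a FUS if every entailed CQ holds at a depth that depends only on the CQ.

**Ontologies.** Fix disjoint finite schemas $\mathcal D$ and $\mathcal Q$. Following Zhang *et al.* [2016], a *quasi-OCQA ontology* is a set $O$ of pairs $(D,q)$, where $D$ is a $\mathcal D$-database and $q$ is a $\mathcal Q$-BCQ with constants from $D$. It is an *OCQA ontology* if it is closed under query conjunctions, query implications and injective database homomorphisms. A set $\Gamma$, which may use auxiliary symbols, *defines* $O$ if $O$ consists of those pairs with $D\cup\Gamma\models q$.

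## 3 Rewritable OCQA ontologies

### 3.1 Infinite rewritable theories

**Definition 1.** An OCQA ontology $O$ is *rewritable* if an algorithm maps each $\mathcal Q$-CQ $q(\vec x)$ to a $\mathcal D$-UCQ $q_O(\vec x)$ such that $(D,q(\vec a))\in O$ iff $D\models q_O(\vec a)$.

**Proposition 2.** *An OCQA ontology is rewritable iff it is defined by a possibly infinite, computably rewritable set of TGDs.*

*Proof.* For "if", keep the disjuncts over $\mathcal D$ in each rewriting. For the converse, take the rules $\delta\to q$ for all $q$ and all disjuncts $\delta$ of $q_O$. For each $D$, some instance satisfies exactly the BCQs $q$ with $(D,q)\in O$ [Zhang *et al.*, 2016, Proposition 11]. Together with $D$ it is a model of these rules, so they define $O$.

The chase of any database $I$ adds only $\mathcal Q$-facts derived from the $\mathcal D$-facts of $I$. To rewrite a CQ, split its atoms in all possible ways into a part to be matched in $I$ and a $\mathcal Q$-part $p$. Then replace $p$ by $p_O$, treating the shared variables as free. □

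Computability alone does not make a finite set sufficient.

**Proposition 3.** *Some rewritable OCQA ontology is defined by no FUS.*

*Proof.* Let $\mathcal Q=\{\mathsf E\}$, and let $(D,q)\in O$ iff $q$ is constant-free and has no directed cycle. Every $q_O$ is $\top$ or $\bot$. If the chase under a FUS contains $\mathsf E$-tournaments of every size, then it contains an $\mathsf E$-loop [Larroque *et al.*, 2025, Theorem 1]. So no FUS defines $O$. □

The rules in Proposition 2 have heads of unbounded size. Restricting the heads makes backward chaining finitely branching.

**Definition 2.** A set of TGDs is *locally finite* if each symbol occurs in the heads of only finitely many rules, and the list of these rules is computable from the symbol.

**Proposition 4.** *Every computably rewritable set $\Gamma$ of single-head TGDs is logically equivalent to a locally finite one.*

*Proof.* Up to renaming, each symbol occurs in finitely many one-atom CQs $\alpha$. Take the rules $\delta\to\alpha$, where $\delta$ is a disjunct of the rewriting of $\alpha$ and equalities are eliminated by substitution. These rules follow from $\Gamma$. Conversely, the body of a rule of $\Gamma$, read as a database, entails its head, and so satisfies one of the disjuncts for that head. □

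### 3.2 Rewritings for anonymous individuals

Definition 1 concerns tuples of constants. We now define a semantic analogue for all elements of a universal model.

A *unary vocabulary* $L$ is a computable set of unary function symbols and unary relation symbols. The latter are called *colours* and include $\mathsf{Con}$. An *$L$-structure over* a $\mathcal D$-instance $D$ interprets $\mathcal D$ by $D$ and $\mathsf{Con}$ by $adom(D)$. Its constants are fixed by all functions and have no other colour.

A formula is *positive* if it is built from equalities, $\mathcal D$-atoms, colour atoms, negated colour atoms, $\top$ and $\bot$ using $\wedge$, $\vee$ and $\exists$. It is *flat* if, in addition, all its quantifiers range over $\mathsf{Con}$.

**Definition 3.** A quasi-OCQA ontology $O$ has *coordinates* if there are a unary vocabulary $L$, an $L$-structure $\mathbf A_D$ over each database $D$, and a flat definition of each symbol of $\mathcal Q$, such that:

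1. $(D,q)\in O$ iff $\mathbf A_D\models q$;
2. an algorithm maps each positive formula $\psi$ to a flat formula $\psi^\flat$ that is equivalent to $\psi$ in every $\mathbf A_D$.

The coordinates are *local* if there is also a recursively enumerable set $T$ of sentences $\forall x.\varphi(x)$, with $\varphi$ flat, such that:

3. every $\mathbf A_D$ satisfies $T$;
4. the implications $\psi\to\psi^\flat$ hold in every $L$-structure that satisfies $T$, over a finite or infinite instance.

## 4 Expressive completeness

We can now state the main theorem.

**Theorem 5.** *Let $\mathcal D,\mathcal Q$ be disjoint finite schemas and $O$ a quasi-OCQA ontology over them. The following are equivalent:*

1. *$O$ is defined by a FUS.*
2. *$O$ is defined by a possibly infinite, computably rewritable set of single-head TGDs.*
3. *$O$ is defined by a locally finite, rewritable set of TGDs.*

The sets in (2) and (3) may be recursive and may use infinitely many symbols of unbounded arity. The set in (1) is rewritable for all queries and databases over its own schema, including its auxiliary symbols. By Propositions 2 and 3, "single-head" cannot be omitted from (2). The proof occupies the next section.

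The theorem lets us work with infinitely many rules when constructing a FUS. The appendix uses it to prove the following.

**Theorem 6.** *Every ontology defined by a FUS has coordinates. Every quasi-OCQA ontology with local coordinates is defined by a FUS.*

As an illustration, let $\mathcal Q=\{\mathsf{Start},\mathsf S,\mathsf{Stop}\}$. Let $q_n$ be the BCQ asking for an $\mathsf S$-path of length $n$ from a $\mathsf{Start}$ to a $\mathsf{Stop}$.

**Corollary 7.** *For every computable sequence $\delta_1,\delta_2,\dots$ of constant-free boolean $\mathcal D$-UCQs, there is a FUS $\Sigma$ such that $D\cup\Sigma\models q_n$ iff $D\models\delta_n$, for all $\mathcal D$-databases $D$. Hence no recursively enumerable class of FUSs defines all FUS-definable ontologies.*

*Proof.* Take the colours $\mathsf{Start},\mathsf{Stop}$ and the functions $f,f^{-1}$. Let $T$ say that these functions are mutually inverse and that, for each integer $n$,
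$$\forall x.\ \neg\mathsf{Start}(x)\vee\neg\mathsf{Stop}(f^n(x))\vee\delta_n ,$$
where $\delta_n=\bot$ for $n\le0$. Let $\mathbf A_D$ consist of $D$ and a copy of every coloured $f$-orbit of non-constants that satisfies $T$ over $D$. Define $\mathsf S(x,y)$ by $y=f(x)\wedge\neg\mathsf{Con}(x)$.

To flatten a quantified conjunction, first decide which variables are constants. A variable connected by equalities to a free variable is a term in that variable. Every other connected group of non-constant variables describes a single orbit. Suppose that its colour requirements are consistent with its equalities. If the equalities force a finite orbit, the orbit exists iff $\mathsf{Start}$ and $\mathsf{Stop}$ are not both required. Otherwise it exists iff $\delta_n$ holds for each signed distance $n$ from a required $\mathsf{Start}$ to a required $\mathsf{Stop}$. These conditions are necessary in every model of $T$, so the coordinates are local and Theorem 6 applies.

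Finally, given an enumeration $\Sigma_1,\Sigma_2,\dots$ of FUSs, let $\delta_n=\bot$ if $\Sigma_n\models q_n$ and $\delta_n=\top$ otherwise. □

## 5 Proof of the main theorem

Proposition 4 gives (2)⇒(3), and Proposition 8 below gives (1)⇒(2). The rest of this section proves (3)⇒(1).

### 5.1 General idea of the proof

We store each fact of the infinite theory as a linked list. A machine reads such a list, chooses a rule that could have produced the fact, and emits the premises of that rule. Our TGDs run this machine *in reverse*, so that query rewriting runs it forwards.

Three devices protect the simulation against arbitrary databases and queries.

- Each cell that the machine consumes is existentially quantified. Hence the machine cannot consume a list supplied by the database.
- The machine keeps all its terms until it has emitted all premises. Hence a corrupted configuration in the database can only produce facts whose arguments are constants.
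- A *wild* element makes every configuration true when it stands for the unread input. A query that sees only part of a long computation can then be satisfied without the rest of it.

### 5.2 Giving every fact a subject

In this subsection and the following ones, we write an atom over a symbol outside $\mathcal D$ as $R(y\,|\,\vec t\,)$ and call $y$ its *subject*. A *production system* is a locally finite set of rules $\beta\to\exists y.R(y\,|\,\vec t\,)$, where $R\notin\mathcal D$ and all of $\vec t$ occur in $\beta$. It has a symbol $Q^*$ for each $Q\in\mathcal Q$. Its *output rules* are $Q^*(y\,|\,\vec x)\to Q(\vec x)$. Adding them preserves rewritability, since no body mentions $\mathcal Q$.

**Proposition 8.** *Let $O$ be defined by a locally finite, rewritable set $\Gamma$. Then $O$ is defined by a rewritable production system $\Pi$ together with its output rules. If $\Gamma$ is finite, so is $\Pi$.*

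*Proof.* Introduce $R^*$ for each symbol $R$ of $\Gamma$, and add $R(\vec x)\to\exists y.R^*(y\,|\,\vec x)$ for $R\in\mathcal D$. Consider a rule $\phi\to\exists z_1\cdots z_k.\psi(\vec x,\vec z)$ of $\Gamma$, where a dummy variable ensures $k\geq1$. Using symbols $\mathsf N_j$ private to this rule, add
$$\phi^*\to\exists z_1.\mathsf N_1(z_1\,|\,\vec x)\tag{1}$$
$$\mathsf N_j(z_j\,|\,z_{j-1},\dots,z_1,\vec x)\to\exists z_{j+1}.\mathsf N_{j+1}(z_{j+1}\,|\,z_j,\dots,z_1,\vec x)\tag{2}$$
$$\mathsf N_k(z_k\,|\,z_{k-1},\dots,z_1,\vec x)\to\exists y.R^*(y\,|\,\vec t\,)\tag{3}$$
for $j<k$ and each atom $R(\vec t\,)$ of $\psi$. Here $\phi^*$ stars each atom and gives it a new subject variable.

To *erase* an instance, keep only its starred facts and remove their stars and subjects. Every model of $\Pi$ erases to a model of $\Gamma$.

Chase a database $I$ in blocks. Block 0 exhausts all rules other than (1). Each later block applies one trigger of (1), followed by the triggers of (2) and (3) that it enables. After erasing, the later blocks form a chase with $\Gamma$, possibly with repeated triggers. So $\Pi$ and the output rules define $O$.

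For rewritability, let $P$ be the image of a match of $q(\vec a)$, and mark the at most $|q|$ later blocks that added facts of $P$. We maintain $P$ and a set $S$ of erased facts, initially empty. For each marked block $b$, from last to first, do the following.

1. Regard $S$ as a CQ whose free variables are its terms that exist after block $b$. The erased instance at that point entails this CQ under $\Gamma$. Replace $S$ by a match of its rewriting in that instance.
2. Delete from $P$ and $S$ the facts added in block $b$, and add to $S$ the erased premises of the block's first trigger.

Finally, perform step 1 for block 0. Then replace each remaining fact by the single fact of $I$ from which it descends.

Each operation yields facts that entail the previous ones, because the nulls it removes occur in nothing that is retained. Each marked block adds a fact over a symbol of $q$, so it comes from one of finitely many rules. By induction, the size of $S$ and the symbols in it are therefore bounded in terms of $q$ alone. Local finiteness gives such bounds for the final subset of $I$, and Lemma 1 applies. □

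From now on, fix a rewritable production system $\Pi$.

### 5.3 Machines that perform backward chaining

A *word* is a finite sequence of *items*, each a term or a letter from a finite alphabet. The *code* of $R(y\,|\,\vec t\,)$ is the binary index of $R$ followed by $\vec t$.

A *sweeping machine* has finitely many states, finitely many registers holding terms, and two write-only stacks, called *main* and *side*. It works in *passes*, and no stack is open when a pass begins. Each step consumes the next input item, or an end marker if none is left. The state and the kind of thing consumed (a particular letter, a term, or the marker) determine finitely many possible actions.

An action may guess terms, require two terms to be equal, copy or drop terms, open a stack, and push boundedly many items. On the end marker it may also *emit* a $\mathcal D$-atom, or push an item on the side stack and *emit* that stack *at* a term. It then accepts or begins a new pass, whose input is the main stack read from the top.

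**Proposition 9.** *There is a sweeping machine with the following properties.*

1. *Every run that starts at the beginning of a pass, in any state and on any word, is finite.*
2. *From the initial state, the first pass copies the input deterministically, using states not used elsewhere. If the input is not a code, nothing is ever emitted.*
3. *On the code of $R(y\,|\,\vec t\,)$, a run that does not block guesses an instance of a rule of $\Pi$ with this conclusion, and guesses nothing else. It emits the premises, those outside $\mathcal D$ by emitting their codes at their subjects. It then accepts in an* erasing pass *that opens no stack. Every such instance arises from some run.*
4. *In (3), until the erasing pass, every term read or guessed remains in a register, on the main stack or in the unread input. Every opened side stack is emitted.*

*Proof.* Passes can simulate a Turing machine whose tape holds letters and terms. Registers carry the terms, and the state records whether the word is currently reversed. By local finiteness, there is thus a machine $M_0$ that checks that its input is a code and behaves as in (3) and (4). All its runs from the start are finite, even if equality tests are ignored. It remains to secure (1), which also concerns unreachable configurations.

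Let $H(n,k)$ say that, ignoring equality tests, all runs of $M_0$ from the start on words of length $n$ have at most $k$ passes. This predicate is primitive recursive. By König's lemma, for each $n$ it holds for all large $k$.

Begin with a copying pass that blocks on letters other than 0 and 1, and follow it by a clock stage. This stage represents counters by the numbers of occurrences of new letters, and takes $n$ to be the number of other items. Every word is then a legal configuration. The stage repeatedly increments $k$ and evaluates $H(n,k)$ until it holds, using a program with bounded loops that changes neither $n$ nor $k$. Such a program terminates from any instruction and any counter values, so the clock stage always terminates.

Then run $M_0$, skipping the counter letters. Each of its passes deletes one letter of the counter $k$, and blocks if none remains. □

### 5.4 Simulating the machine

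We represent words by *cell facts*: $\mathsf C_a(s,s')$ for a letter $a$, $\mathsf{Dat}(s,t,s')$ for a term $t$, and $\mathsf{End}(s)$. We call $s$ a *cell*, and say that it *points to* $s'$. An instance *spells* a word at $s$ if a chain of cell facts from $s$ lists its items and finishes with $\mathsf{End}$.

For each state $p$, introduce a *state symbol* $\mathsf P_p(s,\vec o,\vec x)$. Its arguments are the unread input, the tops of the open stacks and the occupied registers. For the initial state we write $\mathsf{Top}(s)$. An instance $J$ *stores* $R(y\,|\,\vec t\,)$ if it contains $\mathsf{Top}(y)$ and spells the code of this fact at $y$. Let $J^\circ$ consist of the stored facts and the $\mathcal D$-facts of $J$.

For each action leading from state $p$ to state $p'$, take the rule
$$\mathsf P_{p'}(s',\vec o\,',\vec x\,'),\ \pi\ \to\ \exists s.\ \mathsf P_p(s,\vec o,\vec x)\wedge\kappa .\tag{4}$$

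Here $\kappa$ is the cell atom at $s$ for the item consumed. Within a pass it points to $s'$. At the end of a pass, $\kappa=\mathsf{End}(s)$ and $s'$ is the top of the main stack.

The conjunction $\pi$ has an $\mathsf{End}$-atom for each stack opened, a cell atom for each item pushed, and any emitted $\mathcal D$-atom. If the side stack is emitted at $x$, then $x$ is its top cell and $\pi$ contains $\mathsf{Top}(x)$. Guessed terms are new body variables, and equality tests are repeated variables. We call the first body atom the *successor*; it is omitted for an accepting action.

Next, take the following rules, for every cell symbol $K$, every state symbol $\mathsf P$ and every symbol $X\notin\mathcal D$:
$$\to\exists s.K(s,\vec x)\tag{5}$$
$$\to\exists s.\mathsf{Wild}(s)\qquad\qquad\mathsf{Wild}(s)\to\mathsf P(s,\vec x)\tag{6}$$
$$\mathsf{Wild}(s),K(s,\vec x)\to\mathsf{Clash}\qquad\qquad\mathsf{Clash}\to X(\vec x)\tag{7}$$

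Finally, for each $Q\in\mathcal Q$, take the rule whose body says that $Q^*(y\,|\,\vec x)$ is stored and whose head is $Q(\vec x)$. Let $\Sigma$ be this finite set of rules.

**Proposition 10.** *If $M\models\Sigma$, then $M^\circ\models\Pi$.*

*Proof.* Take a rule instance with premises in $M^\circ$. Fix a spelling of each stored premise, and take the accepting run for this instance. By backward induction along the run, $M$ has a state fact for each configuration. Its input and main-stack arguments spell the right words, and its side-stack argument lies on the fixed spelling of the premise being emitted. Indeed, these spellings supply $\pi$ for the preceding step, and rule (4) supplies the consumed cell. The state fact for the first configuration stores the conclusion. □

Call a database $I$ *clean* if it contains neither $\mathsf{Clash}$ nor a wild cell. In the chase $J$ of a clean database, rules (7) never apply. Inspection of the other rules gives the following.

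- Each null is either wild or a cell, but not both. In the latter case it has exactly one cell fact.
- Every cell fact at a constant is in $I$.
- If a state fact outside $I$ has a cell as its first argument, then its source is a trigger of (4) that creates this cell.

The *trace* of a state fact consists of its source, the source of that trigger's successor, and so on. It stops at a fact of $I$ or at a trigger without a successor.

Suppose that a word $w$ is spelled at $y$. By induction and the three observations, the trace of $\mathsf{Top}(y)$ follows a run on $w$, with the arguments spelling the unread input and the stacks. In particular it never meets (6), so it accepts or stops at a fact of $I$.

Call a fact stored at a null *regular* if this trace contains all steps before the erasing pass, and *seeded* otherwise.

**Proposition 11.** *Let $J$ be the chase of a clean database.*

1. *If $R(y\,|\,\vec t\,)$ is seeded, then $\vec t$ consists of constants and the depth of $y$ is bounded in terms of $R$.*
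2. *A regular fact is the conclusion of a rule instance of $\Pi$ whose premises are in $J^\circ$ before its subject is created. It is the only fact stored at its subject.*
3. *Distinct regular facts are spelled on disjoint sets of cells.*

*Proof.* (1) The trace stops at a fact of $I$. By Proposition 9(4), the terms $\vec t$ and all guessed terms are reachable from that fact through cell facts, so they are constants. Hence everything emitted is in $I$, as are the cells on the final stacks. All other premises are conclusions of the trace itself. So the depth of $y$ is at most the length of the run, which is bounded in terms of $R$.

(2) All premises have been emitted. Every cell of the code has been consumed, and so is a null with a unique cell fact.

(3) Suppose that two regular facts share a cell. The trigger creating it occurs in the first pass of both traces. The main stack at that point consists of nulls, since the second pass consumes it. It therefore determines the items already copied and the cells that hold them. Moving towards the start of the traces, each copying step is thus the same rule with the same assignment in both. The chase applies each trigger only once, so the two subjects coincide. □

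If $I$ is a $\mathcal D$-database, every stored fact is regular. Then $J^\circ$ maps into every model of $I\cup\Pi$, and by Proposition 10 it is such a model. Hence $\Sigma$ defines $O$.

For a trigger $\theta$, let $J_\theta$ be the chase just after $\theta$ is applied.

**Proposition 12.** *Let $p(\vec x)$ be a CQ with rewriting $p'$ under $\Pi$. There is a number $d$ such that the following holds in the chase $J$ of every clean database. If $\theta$ has depth greater than $d$, the terms $\vec t$ occur in $J_\theta$, and $J^\circ\models p(\vec t\,)$, then $J_\theta^\circ\models p'(\vec t\,)$.*

*Proof.* Let $B$ consist of $J_\theta^\circ$ and all seeded facts. By Proposition 11, the rest of $J^\circ$ is obtained from $B$ by applying rules of $\Pi$ with fresh subjects. So $B\cup\Pi\models p(\vec t\,)$, and thus $B\models p'(\vec t\,)$. Choose $d$ above the depth of all seeded facts over the finitely many symbols of $p'$. □

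### 5.5 Bounding the derivation depth

**Proposition 13.** *$\Sigma$ is a FUS.*

*Proof.* Suppose that $q(\vec x)$ has no rewriting. If a database is not clean, its whole chase maps into the first two rounds, by sending all nulls to a wild one. Hence, for each $n$, there are a clean $I_n$ and a tuple $\vec a_n$ such that $q(\vec a_n)$ holds in the chase, but not by depth $n$.

View each chase as a structure with a sort of terms and a sort of triggers. It records the facts, the database, the order of the triggers, their rules and assignments, and for each $d$ the property of having depth at most $d$. Let $(J,\vec a)$ be a nonprincipal ultraproduct of these structures.

The three observations of Subsection 5.4 hold in $J$ by Łoś's theorem. So do Propositions 11 and 12, since they are first-order statements once the symbols of $\Pi$ involved are fixed. Words and codes are still finite. Traces are indexed by natural numbers, but they may now be infinite.

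Let $M$ be the set of facts of finite depth, and call all other facts, terms and triggers *deep*. Then $M\models\Sigma$ and $M\not\models q(\vec a)$, whereas $q(\vec a)$ holds in a finite set $N\subseteq J$. We reach a contradiction by constructing a homomorphism $h:N\to M$ that fixes the terms of finite depth. We may assume that $N$ has no deep $\mathcal Q$-fact, by replacing each one with the premises of its source. Note that every fact stored at a deep null is regular.

**Step 1: cutting incomplete computations.** Call a state fact *proper* if it is $\mathsf{Top}(y)$ and a code is spelled at $y$. The *stray* traces are those of the improper state facts in $N$, and those of the improper $\mathsf{Top}$-facts emitted along them.

Every trace completes only finitely many passes. Indeed, once it has performed a whole pass, it has consumed a finite word and follows a run on that word, so Proposition 9(1) applies. A trace therefore emits only finitely many facts. The trace of an improper $\mathsf{Top}$-fact emits none, since either its first pass does not end or it reads a word that is not a code. So there are finitely many stray traces.

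An infinite stray trace ends in an infinite pass. This pass consumes distinct cells $s_0,s_1,\dots$, each pointing only to the next. No word is spelled at any of them.

Only finitely many of the cell facts of these $s_n$ are premises in stray traces. To see this, note that all but finitely many cell premises of stray traces are pushed during the infinite passes. They form finitely many chains $o_0,o_1,\dots$, in which $o_{j+1}$ points to $o_j$. If $o_j=s_n$, then $o_0=s_{n+j}$, and this bounds $n$.

For each infinite stray trace, choose an $s_n$ whose cell fact is neither in $N$ nor a premise in a stray trace. *Cut* the trace just before the trigger that creates $s_n$. The *kept* triggers are the deep triggers of the finite stray traces and of these initial segments. Let $K$ be the finite set consisting of $N$ and the premises and conclusions of the kept triggers.

**Step 2: rederiving complete facts.** Call a fact stored at a deep null *pinned* if one of its cells occurs in $K$. By Proposition 11(3), there are finitely many pinned facts $\alpha_1,\dots,\alpha_k$. Order them so that their subjects are created by triggers $\theta_1<\dots<\theta_k$.

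We define finite sets $S_j\subseteq J_{\theta_j}^\circ$ by downward induction. Let $S_k$ consist of the pinned facts and their premises from Proposition 11(2). Given $S_j$, regard $S_j\setminus\{\alpha_j\}$ as a CQ whose free variables are its terms in $J_{\theta_{j-1}}$. For $j=1$, the free variables are the terms of finite depth, and $\theta_0$ is a trigger of sufficiently large finite depth. Proposition 12 gives a match of the rewriting in $J^\circ_{\theta_{j-1}}$. Let $S_{j-1}$ consist of this match and $S_j\cap J^\circ_{\theta_{j-1}}$.

Now work upwards, starting with the identity on $S_0\subseteq M^\circ$. Suppose that $h$ maps $S_{j-1}$ into $M^\circ$. Since $M^\circ\models\Pi$, it extends to $S_j\setminus\{\alpha_j\}$. The terms added to its domain are later than $\theta_{j-1}$, and they do not include the subject of $\alpha_j$.

The premises of $\alpha_j$ now have images in $M^\circ$. For each deep premise whose cells have not yet been mapped, map them along a spelling of its image. This is consistent by Proposition 11(3).

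Next, *replay* the deep triggers of the trace of $\alpha_j$ in chase order, skipping those already replayed. This means that we map the null created by each trigger to a witness for the corresponding rule in $M$. Its premises are already mapped into $M$: they have finite depth, are conclusions of earlier triggers of the trace, or belong to the stored premises of $\alpha_j$.

None of these triggers creates a cell of another regular fact. Such a trigger would be a first-pass step, and so its cell would also belong to $\alpha_j$. Hence no conflict arises, and $h$ now maps $S_j$ into $M^\circ$.

At the end of this step, every deep term of $K$ on which $h$ is defined was created by a replayed trigger. For if it is a cell of a deep stored fact, then that fact is pinned.

**Step 3: mapping the remainder.** Fix a wild element $\star$ of $M$. Go through the kept triggers and the remaining deep terms of $K$ in chase order.

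- Replay each kept trigger that has not been replayed.
- If a null is not created by a kept or replayed trigger, but its cell fact is in $K$, map it to a witness for rule (5).
- Map every other null to $\star$.

We check, in the same order, that every deep fact of $K$ is mapped into $M$. This also justifies each replay.

Cell facts are mapped correctly by construction, and wild nulls go to $\star$. A proper state fact belongs to a pinned fact and was treated in Step 2. An improper state fact either is a conclusion of a kept trigger or lies at a cut. In the second case its first argument is a chosen cell $s_n$. If its source is not kept, then the cell fact of $s_n$ is not in $K$. Nor was $s_n$ treated in Step 2, where every cell spelled a word. So $h(s_n)=\star$, and rule (6) puts the image in $M$.

Thus $M\models q(\vec a)$, a contradiction. □

This completes the proof of Theorem 5.

## 6 Related work and discussions

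The framework and the motivating questions are due to Zhang *et al.* [2016]. Zhang and Jiang [2022] characterized the ontologies defined by TGDs and by linear TGDs. Zhang *et al.* [2020] proved that the first-order rewritable languages with decidable syntax have no most expressive member, and found universal languages under a locality restriction. The rewritings in that work concern only the data and query schemas, so they do not make backward chaining terminate. Theorem 5 is closer in spirit to the capturing result of Bourgaux *et al.* [2021] for forward chaining, which also concerns an undecidable class of rule sets.

Kleene [1952] and Craig and Vaught [1958] showed how extra predicates turn recursive axiomatizations into finite ones. Theorem 5 is a result of this kind that preserves rewritability. Machines that halt from every configuration go back to Davis [1956]. For finite rule sets, normal forms that preserve rewritability were studied by Carral *et al.* [2022] and Larroque *et al.* [2025].

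The closest constructions of FUSs are those of Ostropolski-Nalewaja *et al.* [2022]. For each $k$, they gave a FUS with $k$-fold exponential rewritings. They also used rules that freely generate unconstrained parts of a query, as our rules (5) do. Corollary 7 allows any computable growth. The first half of Theorem 6 adapts the peak-removal argument of Larroque *et al.* [2025]. Quantifier elimination with unary functions is familiar from sparse graphs [Dvořák *et al.*, 2013], and flat formulas are related to equality-based labelling schemes [Harms *et al.*, 2022].

Our exact characterization quantifies over infinite theories. It remains open whether an exact condition can be stated in terms of universal models alone, between the two conditions of Theorem 6. We have also not treated rewritable rules with disjunction or equality.

## References

[Baget *et al.*, 2011] J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175.

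[Bourgaux *et al.*, 2021] C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. *KR*.

[Calì *et al.*, 2012] A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semant.* 14.

[Carral *et al.*, 2022] D. Carral, L. Larroque, M.-L. Mugnier, M. Thomazo. Normalisations of existential rules: Not so innocuous! *KR*.

[Craig and Vaught, 1958] W. Craig, R. Vaught. Finite axiomatizability using additional predicates. *J. Symb. Log.* 23.

[Davis, 1956] M. Davis. A note on universal Turing machines. In *Automata Studies*.

[Dvořák *et al.*, 2013] Z. Dvořák, D. Král', R. Thomas. Testing first-order properties for subclasses of sparse graphs. *J. ACM* 60.

[Gottlob *et al.*, 2014] G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artif. Intell.* 213.

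[Harms *et al.*, 2022] N. Harms, S. Wild, V. Zamaraev. Randomized communication and implicit graph representations. *STOC*.

[Kleene, 1952] S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Mem. Amer. Math. Soc.* 10.

[König *et al.*, 2015] M. König, M. Leclère, M.-L. Mugnier, M. Thomazo. Sound, complete and minimal UCQ-rewriting for existential rules. *Semantic Web* 6.

[Larroque *et al.*, 2025] L. Larroque, P. Ostropolski-Nalewaja, M. Thomazo. No cliques allowed: The next step towards BDD/FC conjecture. *PODS*; arXiv:2603.09558.

[Ostropolski-Nalewaja *et al.*, 2022] P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral, S. Rudolph. A journey to the frontiers of query rewritability. *PODS*.

[Rossman, 2008] B. Rossman. Homomorphism preservation theorems. *J. ACM* 55.

[Rudolph and Thomazo, 2015] S. Rudolph, M. Thomazo. Characterization of the expressivity of existential rule queries. *IJCAI*.

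[Zhang and Jiang, 2022] H. Zhang, G. Jiang. Characterizing the program expressive power of existential rule languages. *AAAI*.

[Zhang *et al.*, 2016] H. Zhang, Y. Zhang, J.-H. You. Expressive completeness of existential rule languages for ontology-based query answering. *IJCAI*; arXiv:1604.05006.

[Zhang *et al.*, 2020] H. Zhang, Y. Zhang, J.-H. You, Z. Feng, G. Jiang. Towards universal languages for tractable ontology mediated query answering. *AAAI*.

# A Appendix: Detailed Proofs

## A.1 Proof of the first half of Theorem 6

Let $\Pi$ be the finite production system given by Proposition 8, and let $\mathbf A_D$ be the chase of $D$ under $\Pi$. Each null is the subject of exactly one fact. Colour it by the symbol of that fact, and let $f_j$ send it to the $j$-th argument after the subject, or to itself if there is none. In these structures, every positive formula is effectively equivalent to a UCQ over the schema of $\Pi$. The relations of $\mathcal Q$ are also defined by CQs. So it suffices to flatten each CQ $q(\vec x)$.

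Let $m$ be the bound of Lemma 1, and suppose that $q(\vec a)$ holds in $\mathbf A_D$, where $\vec a$ may contain nulls. Consider the sets $N$ of at most $m$ facts of the chase that, read as databases, entail $q(\vec a)$. Choose one whose multiset of creation times is least in the multiset order.

Suppose that a fact of $N\setminus D$ has a subject that is neither in $\vec a$ nor in another fact of $N$. Replace this fact by its premises. The result still entails $q(\vec a)$, and so does a subset with at most $m$ facts. This contradicts minimality.

Hence every subject in $N\setminus D$ is in $\vec a$ or is an argument of a later fact of $N$. It is therefore obtained from $\vec a$ by at most $m$ applications of the $f_j$. Every other element of $N$ is an argument of one of these facts or is a constant. So the existence of a homomorphic image of $(N,\vec a)$ is expressed by a flat formula.

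There are finitely many isomorphism types of such sets, and we can decide which of them entail $q$. The disjunction of their formulas is equivalent to $q$ in every $\mathbf A_D$. □

## A.2 A gluing lemma

Fix local coordinates with axioms $T$. Since quantified variables in flat formulas denote constants, we may assume that no function or colour is applied to them.

A *chart* consists of a $\mathcal D$-instance together with, for each term over the given variables, a value and a set of colours. No compatibility between these data is required. A flat formula is evaluated in a chart by using the values for equalities and $\mathcal D$-atoms, and the colours of terms for colour atoms. Quantifiers range over the active domain of the instance. Entailment between flat formulas over all charts is decidable: for each colouring of the finitely many terms involved, it is containment of UCQs.

Let $\sigma$ be a finite schema in which each symbol $R$ has a flat *meaning* $\mu_R$. For a CQ $q$ over $\sigma$, let $q^\mu$ be the positive formula obtained by substituting the meanings.

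**Lemma 14.** *One can compute flat consequences $\nu_R$ of $T\cup\{\mu_R\}$ such that every chart satisfying $\nu_R(\vec z)$ for all atoms $R(\vec z)$ of $q$ also satisfies $(q^\mu)^\flat$.*

*Proof.* The flat consequences are recursively enumerable. By compactness and search, it suffices to treat a chart that satisfies all of them, for each atom of $q$.

For an atom $R(\vec z)$, take distinct variables $\vec x$. Consider $T$, the formula $\mu_R(\vec x)$, and the negations of all flat $\nu(\vec x)$ such that the chart falsifies $\nu(\vec z)$. This set is consistent, since otherwise a disjunction of such formulas $\nu$ would be a consequence. Take a model of it with a tuple $\vec a$ for $\vec x$. Every flat formula true of $\vec a$ is true of $\vec z$ in the chart. In particular, corresponding terms have exactly the same colours.

Form the disjoint union of these models. Whenever $a$ and $a'$ stand for the same variable of $q$, identify $t(a)$ with $t(a')$ for every term $t$. The generated equivalence respects functions and colours, so the quotient is an $L$-structure. It is covered by colour-preserving homomorphic images of models of $T$. Since the axioms are flat and have one free variable, the quotient satisfies $T$. It also satisfies $q^\mu$, and hence $(q^\mu)^\flat$.

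The truth of this last formula rests on finitely many colours, $\mathcal D$-facts and equalities inside the individual models, joined by the identifications. Those inside one model form a flat formula, once constants that are not values of terms are quantified. This formula holds in the chart. Each identification joins two occurrences of the same term of the chart. So the chart satisfies $(q^\mu)^\flat$. □

## A.3 Proof of the second half of Theorem 6

We construct a locally finite, rewritable set $\Gamma$ that defines $O$, and then apply Theorem 5.

**Schemas.** We define disjoint finite schemas $\sigma_0,\sigma_1,\dots$. Each symbol has a flat meaning, and each of its positions is a *link* or a *data* position.

The schema $\sigma_0$ has a symbol for each $Q\in\mathcal Q$ and each classification of its positions. Its meaning says that $Q$ holds and that exactly the data positions contain constants.

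Let $b_i\ge1$ bound the number of links of a symbol of $\sigma_i$. Put
$$e_0=1,\qquad g_i=(i+1)e_i,\qquad e_{i+1}=e_ig_ib_i .$$
Apply Lemma 14 to all CQs over $\sigma_i$ with at most $g_i$ atoms, and let $\nu_R$ be the conjunction of the results for $R$. Choose a finite set $F_i$ of terms in one variable $x$ and a finite set of colours. They must include $x$ and $\mathsf{Con}$, and cover all terms and colours used in these $\nu_R$ and $(q^\mu)^\flat$.

The schema $\sigma_{i+1}$ has a symbol $\tau$ for each assignment of these colours to $F_i$ in which $x$ is not coloured $\mathsf{Con}$. Its arguments are $(w_t)_{t\in F_i}$, and $w_t$ is a data position iff $t$ is coloured $\mathsf{Con}$. Its meaning says that $w_t=t(w_x)$ and that $w_t$ has the assigned colours, for all $t$. In $\Gamma$, every symbol also receives a subject.

**Rules.** We use three sorts of variables: links at level $i$, links at level $i+1$, and data. A *step* at level $i$ consists of:

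- a *goal* $R(\vec x;\vec d\,)$ over $\sigma_i$;
- for each link position $j$, a *label* $\tau_j(x_j\,|\,\vec w_j)$ over $\sigma_{i+1}$;
- a set $\delta$ of $\mathcal D$-atoms on data variables that contains all data variables of the step.

We require that $\nu_R$ hold in the following chart. Its instance is $\delta$. The term $t$ at link position $j$ has value $w_{j,t}$ and the colours given by $\tau_j$. A term in a data variable has that variable as its value and $\mathsf{Con}$ as its only colour. We bound $|\delta|$ by the size of $\nu_R$ plus the number of data positions in the goal and labels; any larger $\delta$ can be reduced to this size. Steps are closed under sort-preserving substitutions.

A *bundle* consists of at most $g_i$ steps at level $i$, which may share variables, and a set $Z$ of level-$i$ link variables. Each member of $Z$ must be the subject of exactly one label. The bundle gives a TGD. Its body consists of all the sets $\delta$ and all labels whose subjects are outside $Z$. Its head consists of the goals, each with a new subject. These subjects and $Z$ are existentially quantified.

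Let $\Gamma$ consist of the TGDs of all bundles, together with rules sending each $\sigma_0$-fact to its $\mathcal Q$-fact. There are finitely many bundles at each level, up to renaming, so $\Gamma$ is locally finite.

**Soundness.** Interpret each symbol by its meaning in $\mathbf A_D$. The subject of a label is its argument $w_x$, and subjects over $\sigma_0$ are arbitrary. We show that every bundle is satisfied.

Take an assignment satisfying its body. Let $q$ be the conjunction of the goals, with $Z$ quantified and each occurrence of any other link variable replaced by a separate free variable. Each link variable of $q$ now has one label. These labels define a chart over $D$, using the assigned values for body variables and new values for the others.

The chart satisfies $\nu_R$ for every goal, and hence satisfies $(q^\mu)^\flat$. This formula mentions only terms in the free variables, on which the chart agrees with $\mathbf A_D$. So $q^\mu$ holds in $\mathbf A_D$, and it supplies the witnesses for the head. Thus $D\cup\Gamma\models p$ implies $(D,p)\in O$.

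**Completeness.** Let $(D,p)\in O$. A match of $p$ in $\mathbf A_D$ gives a finite set $A_0$ of true $\sigma_0$-atoms. Let $A_{i+1}$ consist of the true labels of the links in $A_i$. Since $\mathbf A_D\models T$, each atom of $A_i$, with its labels and a part of $D$, is an instance of a step.

For $\ell\ge|A_0|$ we have $|A_\ell|\le|A_0|e_\ell\le g_\ell$. So the steps for $A_\ell$ form a bundle in which $Z$ contains all links of $A_\ell$. Its body holds in $D$, and it produces an image of $A_\ell$. One-step bundles with $Z=\emptyset$ then produce images of $A_{\ell-1},\dots,A_0$ in turn, each link being sent to the subject of its label. Hence $D\cup\Gamma\models p$.

**Rewritability.** Take any database $I$ and a match of $q(\vec a)$ in its chase. Choose $\ell\ge|q|$ larger than the level of every symbol in $q$. Repeatedly replace derived $\mathcal Q$-facts, and derived facts of level below $\ell$, by the premises of their sources. This leaves boundedly many facts of $I$ and a set $B$ of at most $|q|e_\ell\le g_\ell$ derived $\sigma_\ell$-facts.

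For each fact of $B$, take its step in the bundle of its source and substitute the values given by that trigger. For variables that occur only in omitted labels, substitute new terms, different for different triggers. Regard each resulting term as a variable, separately for each sort in which it occurs. Let $Z'$ be the set of links of $B$ that are nulls.

Each member of $Z'$ has exactly one label. Either it was created for the set $Z$ of some trigger, in which case it is the subject of no fact and has only its omitted label; or it was created as the subject of a single fact, which is its label. So these steps and $Z'$ form a bundle.

The labels in the body of this bundle have constant subjects, and so are facts of $I$. Its $\mathcal D$-atoms are in $I$ as well. One application to a bounded part of $I$ therefore produces a homomorphic image of $B$ that fixes the constants.

The nulls of $B$ were created by bundles at levels $\ell$ and $\ell+1$. Hence the triggers unfolded at lower levels can be applied to this image, and they give $q(\vec a)$. Only boundedly many facts of $I$ were used, all over $\mathcal D\cup\mathcal Q\cup\sigma_0\cup\dots\cup\sigma_{\ell+1}$. By Lemma 1, $\Gamma$ is rewritable. □
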